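# Nonreversible MCMC from a single Dirichlet form: exact variances, central limit theorem and relaxation times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency of a reversible Markov chain is encoded in one quadratic form, which governs its central limit theorem, its asymptotic variances and its relaxation time. We show that the same is true of the nonreversible samplers that reverse a momentum or a direction at each rejection. With every such sampler we associate an *effective Dirichlet form*. Assuming only ergodicity and a nonzero rejection rate, a square integrable function of the position satisfies the central limit theorem if and only if its dual norm is finite, and the square of this norm is the limiting variance. The spectral gap of the form bounds the relaxation time from above and below, even without refreshment. For samplers built from an invertible transform the form is explicit: squared jumps are divided by energy errors. This gives a Peskun ordering for variances and relaxation times, matching bounds for persistent random walk Metropolis, and a speed limit for all volume-preserving neural transforms.

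## 1 Introduction

Markov chain Monte Carlo (MCMC) estimates an expectation $\pi(f)$ by averaging $f$ along a Markov chain $(Z_k)_{k\in\mathbb N}$ with invariant distribution $\pi$. Once the averages are known to converge, a user needs to know whether their error is asymptotically Gaussian, how large it is, and how fast the initial condition is forgotten.

For a reversible kernel, one object answers all three questions. If $M$ is a self-adjoint contraction of $L^2(\pi)$ and $e_w$ is its spectral measure at $w$, set

$$\mathcal C_M(w)=\int_{[-1,1]}\frac{1-x}{1+x}\,e_w(\mathrm dx)\in[0,\infty].\tag{1}$$

The *relaxation time* $t_{\rm rel}$ of a kernel $P$ is the first $n\ge1$ at which $((I+P)/2)^n$ has norm at most $1/2$ on the space $L^2_0(\pi)$ of centred functions. The spectral theorem and Kipnis and Varadhan (1986) give the following.

**Theorem 1 (Textbook reversible chains).** *Let $K$ be ergodic and $\pi$-reversible. The asymptotic variance of $f\in L^2_0(\pi)$ is*

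$$\operatorname{var}(f,K)=\sup_w\{2\pi(fw)-\mathcal C_K(w)\},$$

*and the central limit theorem (CLT) holds when it is finite. Up to universal constants, the relaxation time is $1+\sup_w\operatorname{Var}_\pi(w)/\mathcal C_K(w)$.*

Many samplers give up reversibility in order to keep moving in the same direction (Horowitz, 1991; Diaconis et al., 2000). Thin et al. (2020) derive them from a generalized Metropolis–Hastings (GMH) rule, which accommodates neural transforms, and give conditions for their convergence. Our aim is to prove a counterpart of Theorem 1 for this class.

**Contribution #1: a necessary and sufficient condition for the CLT.** Nonreversible extensions of the Kipnis–Varadhan theorem give sufficient conditions, usually sector conditions (see Horváth et al., 2012). For Harris chains there is an exact criterion, but it is phrased in terms of regeneration blocks (Chen, 1999; Bednorz et al., 2008). Theorem 3 gives an exact criterion and the limiting variance in terms of a single quadratic form. It requires no irreducibility, spectral gap or refreshment. On a finite space the variance identity is linear algebra, related to the saddle-point formulas of Huang and Mao (2023). The general case rests on a structural fact: a GMH chain observed at its rejection times is reversible.

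**Contribution #2: two-sided bounds on the relaxation time.** Andrieu and Livingstone (2021) order the *discounted* variances of these chains. They leave aside the removal of the discount, and point out that their result says nothing about the speed of convergence. Recent work on speed uses space-time Poincaré inequalities with a coercive refreshment (Albritton et al., 2024; Dubail, 2026), or singular values of the one-point or two-point motion (Chatterjee, 2025; Eberle and Lörler, 2026). Theorem 4 shows that an ordinary Poincaré inequality for our form is necessary and sufficient, with constants that involve only two moments of the rejection probability.

**Contribution #3: application to particular MCMC algorithms.** We compute the form for an arbitrary invertible transform with partial or randomized momentum refreshment. Partial refreshment was left for future work by Thin et al. (2020). We deduce a general ballistic upper bound, a lower bound for persistent random walk Metropolis left open by Dubail (2026), and a lower bound valid for every volume-preserving architecture.

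Proofs are given in the appendices. Throughout, $C$ denotes a universal constant that may change from line to line.

## 2 $(\pi,S)$-reversibility and the effective Dirichlet form

Let $\mathsf Z$ be a standard Borel space, $s$ a measurable involution preserving $\pi$, and $Su=u\circ s$. A function is *even* if $Su=u$ and *odd* if $Su=-u$. In applications $s$ reverses a momentum or a direction, so every function of the position is even.

A Markov kernel $P$ is *$(\pi,S)$-reversible* if the measure $\mu(\mathrm dz,\mathrm dz')=\pi(\mathrm dz)P(z,\mathrm dz')$ is invariant under $(z,z')\mapsto(sz',sz)$. We assume this throughout. Then $\pi$ is invariant, and $PS$ and $SP$ are self-adjoint (Andrieu and Livingstone, 2021).

A transition from $z$ to $sz$ is called a *flip*. The GMH rule performs one at each rejection. Put

$$b(z)=P(z,\{sz\}),\qquad \bar b=\pi(b),\qquad \chi=\pi(b^2)/\bar b^{\,2}.$$

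**H.** *$P$ is ergodic, meaning that bounded solutions of $Pu=u$ ($\pi$-a.e.) are a.e. constant, and $\bar b>0$.*

**Definition 2.** The *effective Dirichlet form* of $P$ is $\mathcal E(w)=\mathcal C_{PS}(w)$, defined for even $w\in L^2(\pi)$. For even $f\in L^2(\pi)$, set

$$\sigma^2(f)=\sup_{w\text{ even}}\{2\pi(fw)-\mathcal E(w)\},\qquad \gamma=\inf_{w\text{ even, nonconstant}}\frac{\mathcal E(w)}{\operatorname{Var}_\pi(w)}.\tag{2}$$

The form $\mathcal E$ is symmetric and nonnegative, although it need not be Markovian. It follows from (2) that $1/\gamma$ is the supremum of $\sigma^2(f)$ over centred even $f$ of norm one.

### 2.1 Central limit theorem

Let $Z_0\sim\pi$ and $W_n=\sum_{k<n}f(Z_k)$.

**Theorem 3.** *Assume **H** and let $f\in L^2(\pi)$ be even.*

*(i) If $\sigma^2(f)<\infty$, then $W_n/\sqrt n$ converges in distribution to $\mathcal N(0,\sigma^2(f))$.*

*(ii) If $\sigma^2(f)=\infty$, then $N^{-1}\sum_{n=1}^N\mathbb P(|W_n|\le c\sqrt n)\to0$ for every $c>0$. In particular $W_n/\sqrt n$ is not tight.*

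The proof cuts the trajectory into *runs* at the flips. Trajectories have been cut at special transitions before, by Neal (2004) for finite chains and by Bierkens and Duncan (2017) for the one-dimensional zig-zag process. Here the runs are dependent, but their starting points form a reversible chain (Lemma 14).

### 2.2 Relaxation time

Call $P$ *lifted* if some odd function $v:\mathsf Z\to\{-1,1\}$ changes sign only at flips.

**Theorem 4.** *(i) We have $t_{\rm rel}\ge1/(2\gamma)$. If $P$ is lifted, then also $t_{\rm rel}\ge1/(2\bar b)$.*

*(ii) Under **H**,*

$$t_{\rm rel}\le C\chi^4\Big(\frac1\gamma+\frac1{\bar b}\Big).$$

*(iii) If $\pi(\phi\,(I-P)\phi)\ge r\,\pi(\phi^2)$ for all odd $\phi$ and some $r\in(0,1]$, then $t_{\rm rel}\le C(1/\gamma+1/r)$.*

Thus an ergodic lifted sampler with $\bar b>0$ has relaxation time of order $1/\gamma+1/\bar b$, with constants depending only on $\chi$. This number lies in $[1,1/\bar b]$ and is large only when rejections concentrate on a small set. Some dependence on $\chi$ is unavoidable (Example 12).

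Part (iii) applies to samplers with refreshment, and whenever $b\ge r/2$. It is the easier case, close in spirit to the Schur complement method of Bernard et al. (2022).

Together, Theorems 3 and 4 extend the variance bounding theory of Roberts and Rosenthal (2008).

**Corollary 5.** *Under **H**, the following are equivalent: the CLT holds for all even $f\in L^2_0(\pi)$; $\gamma>0$; $t_{\rm rel}<\infty$.*

### 2.3 Comparison of kernels

Randomizing the direction at each step turns $P$ into the reversible kernel $K=\frac14(I+S)P(I+S)$.

**Corollary 6.** *Let $f\in L^2_0(\pi)$ be even, and let $P,P_1,P_2$ satisfy **H**.*

*(i) We have $(\inf b)\operatorname{var}(f,K)\le\sigma^2(f)\le\operatorname{var}(f,K)$, where $0\cdot\infty=0$.*

*(ii) Suppose that $P_1S\le P_2S$ as operators. If $f$ satisfies the CLT under $P_2$, then it does so under $P_1$, with no larger variance. Moreover,*

$$t_{\rm rel}(P_1)\le C\chi_1^4\,\{t_{\rm rel}(P_2)+1/\bar b_1\}.$$

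The hypothesis of (ii) holds if $P_1(z,\cdot)\ge P_2(z,\cdot)$ outside $\{sz\}$ (Tierney, 1998). This is the case when the two kernels share a proposal and $P_1$ accepts more often.

## 3 Applications and examples

Let $\Phi$ be an invertible map with $s\circ\Phi\circ s=\Phi^{-1}$, so that $F=s\circ\Phi$ is an involution. The associated GMH kernel is

$$P(z,\cdot)=\alpha(z)\,\delta_{\Phi(z)}+\{1-\alpha(z)\}\,\delta_{sz},\tag{3}$$

where the acceptance probability $\alpha$ makes the measure $\alpha\pi$ invariant under $F$. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

**Proposition 7.** *For the kernel (3) and every $w\in L^2(\pi)$,*

$$\mathcal C_{PS}(w)=\frac12\int\frac{\alpha}{2-\alpha-\alpha\circ F}\,(w\circ F-w)^2\,\mathrm d\pi .$$

### 3.1 Generalized Hamiltonian dynamics

Let $\pi_0\propto e^{-U}$ be a positive density on $\mathbb R^d$. Take $\pi\propto e^{-H}$ with $H(x,p)=U(x)+|p|^2/2$, and $s(x,p)=(x,-p)$. Let $\Phi$ be any diffeomorphism as above, for instance a leapfrog scheme with learned forces. The Metropolis rule is

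$$\alpha=\min(1,e^{-\Delta}),\qquad \Delta=H\circ\Phi-H-\log \mathrm J_\Phi,$$

where $\mathrm J_\Phi$ is the absolute Jacobian determinant.

The *persistent sampler* alternates (3) with a refreshment $R$ of parameter $\beta\in[0,1)$. We consider two choices.

- *Partial refreshment* replaces $p$ by $\beta p+\sqrt{1-\beta^2}\,\zeta$, with $\zeta$ standard Gaussian.
- *Randomized refreshment* keeps $p$ with probability $\beta$ and redraws it otherwise.

Let $w_j$ be the component of $w$ of Hermite degree $j$ in $p$. For $j\ge1$, $R$ multiplies $w_j$ by $\beta_j=\beta^j$ in the first case and by $\beta_j=\beta$ in the second. Define

$$\mathcal D(w)=\frac12\int\frac{(w\circ F-w)^2}{|e^{\Delta}-1|}\,\mathrm d\pi+\sum_{j\ge1}\frac{1-(-1)^j\beta_j}{1+(-1)^j\beta_j}\,\pi(w_j^2),\tag{4}$$

and let $\gamma_{\mathcal D}=\inf\mathcal D(w)/\operatorname{Var}_\pi(w)$, over all nonconstant $w\in L^2(\pi)$. In this subsection, $t_{\rm rel}$ refers to the chain on $\mathsf Z\times\{0,1\}$ that performs the two updates in turn.

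**Theorem 8.** *For every target and every transform,*

$$\frac1{\gamma_{\mathcal D}}\le t_{\rm rel}\le C\Big(\frac1{\gamma_{\mathcal D}}+\frac1{1-\beta}\Big).$$

*Suppose further that the fully refreshed sampler is ergodic and that rejections have positive probability. Let $(X_k)$ be the successive positions in stationarity and $f\in L^2_0(\pi_0)$. Then $n^{-1/2}\sum_{k=1}^n f(X_k)$ is asymptotically Gaussian if and only if $\sup_w\{2\pi(fw)-\mathcal D(w)\}$ is finite, and this supremum is the limiting variance.*

Upper bounds on $t_{\rm rel}$ can now be proved by path arguments. The next one shows that persistence imitates $k$ iterations of the transform at a cost linear in $k$. The same argument for a reversible chain costs $k^2$.

**Proposition 9.** *Suppose that $\mathrm J_\Phi=1$ and that $j\mapsto\pi(\Phi^jz)$ is unimodal for every $z$. Let $g_k$ be the right spectral gap of the fully refreshed sampler with transform $\Phi^k$. Then randomized refreshment with $\beta=1-1/k$ gives $t_{\rm rel}\le Ck/g_k$.*

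**Example 10 (Persistent random walk Metropolis).** Take $\Phi(x,p)=(x+hp,p)$ with randomized refreshment. Proposition 9 applies to every convex $U$, without smoothness. If $U$ is strongly convex and $L$-smooth with condition number $\kappa$, and $kh=(Ld)^{-1/2}$, then $g_k\ge1/(C\kappa d)$ by Andrieu et al. (2024, Theorem 1). Hence $t_{\rm rel}\le Ck\kappa d$.

This is the order obtained by Dubail (2026), who leaves open whether the dependence on $\kappa$ and $d$ can be improved. For this sampler it cannot. Write $x=(x_1,x')$ and $p=(p_1,p')$, let $d\ge4$, and take

$$U(x)=\frac{x_1^2}{2\kappa}+\frac{|x'|^2}{2},\qquad w(x,p)=x_1-p_1\frac{\langle x',p'\rangle}{|p'|^2}.$$

Then $w$ is even and $w\circ F=w$. Its Hermite component of degree zero is $x_1$, and $\pi((w-x_1)^2)=\mathbb E|p'|^{-2}=1/(d-3)$. So $\mathcal D(w)\le(1-\beta)/(d-3)$ and $\operatorname{Var}_\pi(w)\ge\kappa$. Theorem 8 gives, for all $h$ and $\beta$,

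$$t_{\rm rel}\ge\frac{\kappa(d-3)}{1-\beta}.$$

The energy is known to move like a random walk under Hamiltonian Monte Carlo (Neal, 2011; Levy et al., 2017). The next result shows that neither persistence nor training removes this obstruction while volume is preserved.

**Proposition 11.** *Let $X\sim\pi_0$ and $\Gamma\sim\mathrm{Gamma}(d/2+1)$ be independent, and set $\mathsf E=U(X)+\Gamma$. If $\mathrm J_\Phi=1$, then for either refreshment, every $\beta$, and every $g$ such that $g(\mathsf E)$ is square integrable and nonconstant,*

$$t_{\rm rel}\ge\frac{\operatorname{Var}\mathbb E[g(\mathsf E)\mid X]}{\mathbb E\operatorname{Var}(g(\mathsf E)\mid X)}.$$

*In particular, $t_{\rm rel}\ge\operatorname{Var}_{\pi_0}(U)/(d/2+1)$ when $U\in L^2(\pi_0)$.*

For Neal's funnel, where $x_1\sim\mathcal N(0,9)$ and the other coordinates are conditionally independent $\mathcal N(0,e^{x_1})$, we have $\operatorname{Var}(U)\ge9(d-1)^2/4$. Its relaxation time is therefore at least of order $d$, whatever the depth and weights of the network.

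### 3.2 Lifted kernels

**Example 12 (Lifted Metropolis on a path).** Let $\pi_0$ be a positive distribution on $\{1,\dots,n\}$, $n\ge2$. Take $s(x,v)=(x,-v)$ and $\Phi(x,v)=(x+v,v)$ for $v=\pm1$, and accept with $1-\theta$ times the Metropolis probability. Proposition 7 gives $\mathcal E(w)=\frac12\sum_{x<n}\{w(x+1)-w(x)\}^2/r_x$, with resistances

$$r_x=\Big|\frac1{\pi_0(x+1)}-\frac1{\pi_0(x)}\Big|+\frac{2\theta}{(1-\theta)\min\{\pi_0(x),\pi_0(x+1)\}}.$$

If $\pi_0$ is unimodal and $\theta=1/n$, the resistances between the mode and $x$ sum to at most $3/\pi_0(x)$. Cauchy–Schwarz gives $1/\gamma\le6n$. By Theorem 4(iii), $t_{\rm rel}\le Cn$ for every unimodal target.

If $\pi_0$ is uniform and $\theta=0$, the chain rotates a cycle of length $2n$. Then $1/\gamma=0$ and $1/\bar b=\chi=n$, whereas $t_{\rm rel}$ is of order $n^2$. So $\chi$ cannot be dropped from Theorem 4(ii).

## A Notation and general results

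We write $\|\cdot\|$ for the $L^2$ norm on whichever measure space a function is defined. The even and odd parts of $u$ are $u_e$ and $u_o$. We put $A=I-P$ and $\nabla u(z,z')=u(z')-u(z)$, so that $\|\nabla u\|^2=2\operatorname{Re}\pi(\bar uAu)$.

For $D\in L^2(\mu)$, let $D^\dagger(z,z')=D(sz',sz)$. We call $D$ *symmetric* if $D^\dagger=D$ and *antisymmetric* if $D^\dagger=-D$. Note that $D^\dagger=D$ on flips, that $\nabla u_o$ is symmetric, and that $\nabla u_e$ is antisymmetric.

We use two standard limit theorems.

- Partial sums of stationary ergodic square integrable martingale differences satisfy Donsker's invariance principle (Billingsley, 1999).
- If the partial sums of a stationary ergodic sequence, divided by $\sqrt n$, converge in distribution, then they have the same limit under every absolutely continuous probability measure (Eagleson, 1976).

## B Duality and runs

### B.1 A dual formula for the variance

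Let $\mathcal H$ be the space of $D\in L^2(\mu)$ such that $\int P(z,\mathrm dz')D(z,z')=0$ a.e. Let $\mathcal G$ be the closure in $L^2(\mu)$ of $\{\nabla\phi:\phi\in L^2(\pi)\text{ odd}\}$. Given an even $f\in L^2(\pi)$, define the symmetric function

$$\Theta_D=D+D^\dagger-f(z)-f(z').$$

**Lemma 13.** *We have $\sigma^2(f)=\min\{\|D\|^2:D\in\mathcal H,\ \Theta_D\in\mathcal G\}$, with $\min\emptyset=\infty$.*

*Proof.* On symmetric functions, define $B\eta(z)=\int P(z,\mathrm dz')\eta(z,z')$. Its adjoint is $B^*u=\{u(z)+u(sz')\}/2$, so $BB^*=(I+PS)/2$. By polar decomposition,

$$\inf\{\|\eta\|^2:B\eta=w\}=\int\frac{2}{1+x}\,e_w(\mathrm dx)=\mathcal C_{PS}(w)+\|w\|^2 .$$

Let $\mathcal A$ be the space of symmetric $\eta$ for which $B\eta$ is even. Viewing $B\eta$ as a function of the first variable, we have $\eta-B\eta\in\mathcal H$ and $\|\eta-B\eta\|^2=\|\eta\|^2-\|B\eta\|^2$. Therefore

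$$\sigma^2(f)=\sup_{\eta\in\mathcal A}\{2\pi(fB\eta)-\|\eta-B\eta\|^2\}.$$

By the Riesz theorem, $\sigma(f)$ is the least norm of a $D\in\mathcal H$ satisfying $\mu(D(\eta-B\eta))=\pi(fB\eta)$ for all $\eta\in\mathcal A$. This condition says that $\mu(\Theta_D\eta)=0$ for all $\eta\in\mathcal A$. Since $B^*\phi=-\nabla\phi/2$ for odd $\phi$, the orthogonal complement of $\mathcal A$ among symmetric functions is $\mathcal G$. ∎

### B.2 The chain at its rejection times

Assume **H** in the rest of this appendix. Let $\ell=\min\{k\ge1:Z_k=sZ_{k-1}\}$. The *run* started at $Z_0$ is $(Z_0,\dots,Z_{\ell-1})$. Write $Y=Z_0$ and $Y'=Z_\ell$. Set

$$\nu=(Sb)\,\pi,\qquad \mathbf N=\int\nu(\mathrm dz)\,\mathbb P_z,\qquad \xi_u=\sum_{k<\ell}u(Z_k).$$

We regard $\mathbf N$ as a measure on runs, of total mass $\bar b$. The *reversal* of a run is $(sZ_{\ell-1},\dots,sZ_0)$. It exchanges $Y$ and $Y'$. Composition with reversal is again denoted by $\dagger$, so that $\xi_u^\dagger=\xi_{Su}$.

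**Lemma 14.** *(i) $\ell$ is finite $\mathbb P_\pi$-a.s., and $\mathbf N$ is invariant under reversal.*

*(ii) Under $\mathbf N\sum_{k<\ell}$, the state $z=Z_k$ has law $\pi$. Given $z$, the paths $(Z_k,\dots,Z_{\ell-1})$ and $(sZ_k,\dots,sZ_0)$ are independent runs started at $z$ and $sz$. In particular, $\mathbf N[\xi_u]=\pi(u)$ for $u\ge0$, and $\mathbf N[\ell]=1$.*

*(iii) If $Z_0\sim\nu/\bar b$, the starting points $Y_0,Y_1,\dots$ of the successive runs form an ergodic reversible chain. The runs form a stationary ergodic sequence.*

*Proof.* Let $Q$ be the restriction of $P$ to transitions that are not flips. The function $h(z)=\mathbb P_z(\ell=\infty)$ satisfies $h=Qh\le Ph$. By invariance of $\pi$, $h=Ph$ a.e., so $h$ is constant. Then $h=(1-b)h$ a.e., which forces $h=0$.

On $\{\ell=n\}$, the measure $\mathbf N$ is

$$b(sz_0)\,\pi(\mathrm dz_0)Q(z_0,\mathrm dz_1)\cdots Q(z_{n-2},\mathrm dz_{n-1})\,b(z_{n-1}).$$

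The adjoint of $Q$ in $L^2(\pi)$ is $SQS$. Reversing all the factors gives (i). Reversing only the first $k$, and summing over $k$ and $n$, gives (ii).

Reversibility in (iii) follows from (i). Let $u$ be bounded and suppose that $\tilde u(z)=\mathbb E_zu(Y')$ equals $u$ $\nu$-a.e. Then $\tilde u=Q\tilde u+bSu=P\tilde u$ $\pi$-a.e., so $\tilde u$ is constant. Thus $(Y_k)$ is ergodic. The runs form a Markov chain whose next step depends only on $Y'$, so they are ergodic too. ∎

For a function $D$ of two variables, let $m_D=\sum_{k<\ell}D(Z_k,Z_{k+1})$. If $D\in\mathcal H$, the terms are martingale differences, and Lemma 14(ii) gives

$$\mathbf N[m_D\mid Y]=0,\qquad \mathbf N[m_D^2]=\mu(D^2).\tag{5}$$

For symmetric $\Theta$, define its sum over a run, with half weight on the two adjacent flips:

$$[\Theta]=\tfrac12\Theta(sZ_0,Z_0)+\Xi,\qquad \Xi=\sum_{k=0}^{\ell-2}\Theta(Z_k,Z_{k+1})+\tfrac12\Theta(Z_{\ell-1},Z_\ell).$$

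Since $D^\dagger=D$ on flips and $f$ is even,

$$[\Theta_D]=m_D+m_D^\dagger-2\xi_f.\tag{6}$$

**Lemma 15.** *A symmetric $\Theta\in L^2(\mu)$ belongs to $\mathcal G$ if and only if $[\Theta]=0$ $\mathbf N$-a.e.*

*Proof.* For odd $\phi$, the sum $[\nabla\phi]$ telescopes to zero. By Lemma 14, the transitions appearing in it a.e. avoid any given $\mu$-null set. Passing to an a.e. convergent subsequence proves the direct implication.

Conversely, suppose that $[\Theta]=0$, and let $\lambda_z$ be the law of $\Xi$ under $\mathbb P_z$. Splitting the run as in Lemma 14(ii) gives $\lambda_z*\lambda_{sz}=\delta_0$ for $\pi$-a.e. $z$. Hence $\lambda_z=\delta_{-\phi(z)}$ for a measurable odd function $\phi$.

Considering the first step, we get $\Theta=\nabla\phi$ a.e. off flips, and $\Theta=-2\phi(z)=\nabla\phi$ a.e. on flips. Let $\phi_n$ be $\phi$ clipped to $[-n,n]$. It is odd and $|\nabla\phi_n|\le|\Theta|$, so $\nabla\phi_n\to\Theta$ in $L^2(\mu)$. ∎

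### B.3 The variance in terms of runs

Write $\partial u=u(Y')-u(Y)$, and let $\mathcal G'$ be the closure in $L^2(\mathbf N)$ of $\{\partial u:u\text{ bounded}\}$. For antisymmetric $a\in L^2(\mathbf N)$ and bounded $u$, reversal gives

$$\mathbf N[a\,u(Y)]=-\tfrac12\mathbf N[a\,\partial u].\tag{7}$$

Let $\mathcal M(f)$ be the set of $m\in L^2(\mathbf N)$ such that $\mathbf N[m\mid Y]=0$ and $m+m^\dagger=2\xi_f$.

**Proposition 16.** *We have $\sigma^2(f)<\infty$ if and only if $\mathcal M(f)\ne\emptyset$. In that case there is $\theta\in\mathcal G'$ such that $m_*=\xi_f+\theta$ belongs to $\mathcal M(f)$ and*

$$\sigma^2(f)=\|m_*\|^2=\|\xi_f\|^2+\|\theta\|^2.\tag{8}$$

*Proof.* If $\sigma^2(f)<\infty$, let $D$ be the minimizer in Lemma 13. By (5), (6) and Lemma 15, $m_D$ belongs to $\mathcal M(f)$ and has norm $\sigma(f)$.

Now take any $m\in\mathcal M(f)$. Then $\xi_f\in L^2(\mathbf N)$ is symmetric and $a=m-\xi_f$ is antisymmetric. Let $\theta$ be the projection of $a$ on $\mathcal G'$. By (7), $\mathbf N[a-\theta\mid Y]=0$. Hence $m_*=\xi_f+\theta$ belongs to $\mathcal M(f)$, and

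$$\|m_*\|^2=\|\xi_f\|^2+\|\theta\|^2\le\|m\|^2.$$

It remains to prove that $\sigma(f)\le\|m_*\|$. For bounded $u$, put $V(z)=\mathbb E_z[\xi_f+u(Y')]$. This is well defined $\pi$-a.e., by the Markov property, Lemma 14(ii) and the integrability of $\xi_f$. The Doob martingale of $\xi_f+u(Y')$ has increments $D_u(Z_k,Z_{k+1})\mathbf 1_{k<\ell}$, where

$$D_u(z,z')=f(z)-V(z)+V(z')\mathbf 1_{z'\ne sz}+u(z')\mathbf 1_{z'=sz}.$$

This martingale is bounded in $L^2(\mathbf N)$. Thus $D_u\in\mathcal H$ and

$$m_{D_u}=\xi_f+\partial u-\mathbf N[\xi_f+\partial u\mid Y].$$

As $\partial u\to\theta$, the right side tends to $m_*$. The isometry (5) has closed range, so $m_*=m_D$ for some $D\in\mathcal H$. By (6) and Lemma 15, $\Theta_D\in\mathcal G$. Lemma 13 then gives $\sigma(f)\le\|D\|=\|m_*\|$. ∎

## C Proofs of Section 2

### C.1 Proof of Theorem 3(i)

First let $Z_0\sim\nu/\bar b$, and use a subscript $k$ for the value of a function on the $k$-th run. The values of $m_*$ form a stationary ergodic martingale difference sequence with variance $\sigma^2(f)/\bar b$.

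We control $\theta$ by the forward–backward decomposition of Lyons and Zheng (1988). For antisymmetric $a\in L^2(\mathbf N)$, let $\hat a(Y)=\mathbf N[a\mid Y]$. By reversal, $\mathbf N[a\mid Y']=-\hat a(Y')$. In the identity

$$2a_k=\{a_k-\hat a(Y_k)\}+\{a_k+\hat a(Y_{k+1})\}+\{\hat a(Y_k)-\hat a(Y_{k+1})\},$$

the first terms are martingale differences, the second are reverse martingale differences, and the third telescope. Doob's inequality and the bound $\max_{k\le n}\hat a(Y_k)^2\le\sum_{k\le n}\hat a(Y_k)^2$ give

$$\mathbb E\max_{j\le n}\Big|\sum_{k<j}a_k\Big|^2\le Cn\|a\|^2/\bar b .$$

Apply this to $a=\theta-\partial u$, whose norm can be made arbitrarily small. The partial sums of $\partial u$ are bounded, so $n^{-1/2}\max_{j\le n}|\sum_{k<j}\theta_k|\to0$ in probability. The partial sums of $\xi_f=m_*-\theta$ therefore satisfy the invariance principle with variance $\sigma^2(f)/\bar b$. Since $\mathbf N[\ell]=1$, the number of runs completed by time $n$ is a.s. asymptotic to $\bar bn$.

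Now let $Z_0\sim\pi$. The law of $Z_\ell$ is absolutely continuous with respect to $\nu$. Almost sure limits and asymptotic equicontinuity survive this change of measure, and so does the CLT, by Eagleson's theorem. Hence the sum over the runs completed between times $\ell$ and $n$, divided by $\sqrt n$, tends to $\mathcal N(0,\sigma^2(f))$.

Two pieces of $W_n$ remain. The first run contributes a fixed finite random variable. By reversal of the stationary path, the unfinished last run contributes an amount stochastically dominated in absolute value by $\xi_{|f|}$ under $\mathbb P_\pi$. Both are negligible. ∎

### C.2 Proof of Theorem 3(ii)

Suppose that the conclusion fails for some $c$. By Proposition 16, it suffices to construct an element of $\mathcal M(f)$.

Let $G$ be independent of the chain, with $\mathbb P(G=n)=\varepsilon(1-\varepsilon)^n$ for $n\ge0$. Along some sequence $\varepsilon=1/N\to0$, the probability $\mathbb P(\sqrt\varepsilon\,|W_G|\le c)$ is bounded away from zero. So is $\mathbb E e^{-\varepsilon W_G^2/2}$, which is a Gaussian average of the characteristic function of $\sqrt\varepsilon\,W_G$. We can therefore choose $t=t(\varepsilon)$, with $t/\sqrt\varepsilon$ in a fixed compact subset of $(0,\infty)$, such that

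$$\psi(z)=\mathbb E_z e^{\mathrm itW_G}$$

has $|\pi(\psi)|$ bounded away from zero.

We have $|\psi|\le1$ and $\psi=\varepsilon+(1-\varepsilon)e^{\mathrm itf}P\psi$, so $\|\psi-P\psi\|\to0$. By ergodicity, a subsequence of $\psi$ converges weak-$*$ in $L^\infty(\pi)$, hence in $L^\infty(\nu)$, to a constant $c_0\ne0$.

Set $X=e^{\mathrm it\xi_f}\psi(Y')-\psi(Y)$. The strong Markov property at $\ell$ gives $|\mathbb E_zX|\le2\mathbb P_z(G<\ell)\le2\varepsilon\,\mathbb E_z\ell$. Thus

$$\mathbf N\big|\mathbf N[X\mid Y]\big|\le2\varepsilon.\tag{9}$$

Since $|\psi(Y)+X|=|\psi(Y')|$, and $Y$ and $Y'$ have the same law,

$$\mathbf N|X|^2=-2\operatorname{Re}\mathbf N[\bar\psi(Y)X]\le4\varepsilon .$$

So $X/(\mathrm ic_0t)$ is bounded in $L^2(\mathbf N)$. Let $m$ be a weak limit point. By (9) and $\varepsilon/t\to0$, we have $\mathbf N[m\mid Y]=0$. Finally, because $\xi_f$ is symmetric,

$$X+X^\dagger=(e^{\mathrm it\xi_f}-1)\{\psi(Y)+\psi(Y')\}.$$

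Divide by $\mathrm ic_0t$ and test against bounded functions supported where $\xi_f$ is bounded. This gives $m+m^\dagger=2\xi_f$. Hence $\operatorname{Re}m\in\mathcal M(f)$. ∎

### C.3 Proof of Theorem 4(i)

Write $\tilde P=(I+P)/2$. If $t_{\rm rel}<\infty$, then $A^{-1}=\frac12\sum_k\tilde P^k$ has norm at most $t_{\rm rel}$ on $L^2_0(\pi)$. For centred even $f$, let $u=A^{-1}f$ and $D=u(z')-Pu(z)$. Then $D\in\mathcal H$ and $\Theta_D=2\nabla u_o$. By Lemma 13,

$$\sigma^2(f)\le\|u\|^2-\|Pu\|^2\le2\pi(uf)\le2t_{\rm rel}\|f\|^2 .$$

For a lifted kernel, the lazy chain flips within $n$ steps with probability at most $n\bar b/2$. So $\pi(v\tilde P^nv)\ge1-n\bar b$, which gives the second bound. ∎

### C.4 Proof of Theorem 4(ii)

We preface the proof with two lemmas. The first is a discrete form of the quantitative Gearhart–Prüss theorem (see Wei, 2021).

**Lemma 17.** *If $t_{\rm rel}>n\ge2$, there are $\omega\in\mathbb R$ and a complex unit vector $\psi\in L^2_0(\pi)$ such that $\|(A+\mathrm i\omega)\psi\|\le48/n$.*

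*Proof.* Choose a centred unit vector $f$ with $\|\tilde P^nf\|>1/2$, and set

$$\psi_\vartheta=\sum_{k=0}^n\min(k,n-k)\,e^{\mathrm ik\vartheta}\tilde P^kf.$$

By Parseval's identity, the average over $\vartheta$ of $\|\psi_\vartheta\|^2$ is at least $n^3/64$, and that of $\|(I-e^{\mathrm i\vartheta}\tilde P)\psi_\vartheta\|^2$ is at most $n$. So for some $\vartheta$, the normalized vector $\psi$ satisfies $\|P\psi-\zeta\psi\|\le16/n$, where $\zeta=2e^{-\mathrm i\vartheta}-1$.

Then $1\le|\zeta|\le\min(3,1+16/n)$, and $\operatorname{Re}(1-\zeta)=(|\zeta|^2-1)/2$ lies in $[0,32/n]$. Take $\omega=\operatorname{Im}\zeta$. ∎

**Lemma 18.** *Assume **H** and $\gamma>0$, and let $\Lambda=2\chi/\gamma+4/\bar b$. Then $\|u\|\le2\Lambda\|Au\|$ for all $u\in L^2_0(\pi)$.*

*Proof.* We first show that

$$\|\xi_f\|^2\le\Lambda\|f\|^2\qquad\text{for all }f\in L^2(\pi).\tag{10}$$

Since $\mathbb E_z\xi_b=\mathbb P_z(\ell<\infty)\le1$, expanding the square gives $\|\xi_{b_e}\|^2\le\|\xi_b\|^2\le2\bar b$. For even $f$, the function $f_0=f-\pi(f)b_e/\bar b$ is even and centred, and

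$$\|f_0\|\le\|f-\pi(f)\|+|\pi(f)|\sqrt{\chi-1}\le\sqrt\chi\,\|f\|.$$

By (8), $\|\xi_{f_0}\|\le\sigma(f_0)\le\|f_0\|/\sqrt\gamma$. Hence $\|\xi_f\|\le(\sqrt{\chi/\gamma}+\sqrt{2/\bar b})\|f\|$, which proves (10) for even $f$. For odd $f$, use $|\xi_f|\le\xi_{|f|}$ and the fact that $|f|$ is even. The general case follows because $\xi_{f_e}$ and $\xi_{f_o}$ are orthogonal.

Next let $f$ be centred and $u$ bounded, and let $\theta$ be associated with $f_e$ by Proposition 16. Then $\mathbf N[\xi_fu(Y)]=\mathbf N[(\xi_{f_o}-\theta)u(Y)]$. By (7), (8) and (10),

$$|\mathbf N[\xi_f\,u(Y)]|\le\sqrt{\Lambda/2}\,\|f\|\,\|\partial u\|.\tag{11}$$

By reversal, the same bound holds with $Y'$ in place of $Y$.

By density, it suffices to prove the lemma for real, bounded, centred $u$. Put $g=Au$. Optional stopping gives $u(z)=\mathbb E_z[\xi_g+u(Y')]$ a.e.; it applies because $\mathbb E_\pi\ell\le\|\xi_1\|^2<\infty$. Therefore $\frac12\|\partial u\|^2=\mathbf N[\xi_g\,u(Y)]$, and (11) yields $\|\partial u\|\le\sqrt{2\Lambda}\,\|g\|$. Finally, by Lemma 14(ii),

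$$\|u\|^2=\mathbf N\Big[\sum_{k\le j<\ell}u(Z_k)g(Z_j)\Big]+\mathbf N[\xi_u\,u(Y')].$$

The first term is at most $\|\xi_{|u|}\|\,\|\xi_{|g|}\|\le\Lambda\|u\|\|g\|$. By (11), the second is also at most $\Lambda\|u\|\|g\|$. ∎

We can now prove Theorem 4(ii). Assume $\gamma>0$ and put $T=2\Lambda$. Let $\psi\in L^2_0(\pi)$ be a complex unit vector, $\omega\in\mathbb R$ and $\varepsilon=\|(A+\mathrm i\omega)\psi\|$. By Lemma 17, it suffices to prove the implication

$$\varepsilon T\le10^{-6}\chi^{-3}\quad\Longrightarrow\quad\varepsilon\ge\bar b/(4096\chi^2).\tag{12}$$

Assume the left side. Let $(\hat Z_t)$ be the stationary continuous-time chain with generator $-A$. From $\|e^{-tA}\psi-e^{\mathrm i\omega t}\psi\|\le\varepsilon t$, and since $(\hat Z_0,\hat Z_t)$ has the same law as $(s\hat Z_t,s\hat Z_0)$, we get

$$\mathbb E|\psi(\hat Z_t)-e^{\mathrm i\omega t}\psi(\hat Z_0)|^2\le2\varepsilon t,\qquad \mathbb E|S\psi(\hat Z_t)-e^{-\mathrm i\omega t}S\psi(\hat Z_0)|^2\le2\varepsilon t.\tag{13}$$

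*The modulus of $\psi$ is almost constant.* Let $u=|\psi|-\pi(|\psi|)$ and $\hat u=T^{-1}\int_0^Te^{-tA}u\,\mathrm dt$. By (13), $\|u-\hat u\|\le\sqrt{2\varepsilon T}$. By Lemma 18,

$$\|\hat u\|\le T\|A\hat u\|=\|u-e^{-TA}u\|\le\sqrt{2\varepsilon T}.$$

So $\operatorname{Var}_\pi|\psi|\le8\varepsilon T$ and $\pi(|\psi|)\ge3/4$. Chebyshev's inequality gives $\pi(|\psi|<1/2)\le128\varepsilon T$.

*The function $\phi=\psi-S\psi$ is rarely small.* Lemma 18 gives $1\le T(|\omega|+\varepsilon)$, so $|\omega|\ge1/(2T)$. The period of $t\mapsto e^{2\mathrm i\omega t}$ is thus some $t_0\le7T$. Let $t$ be uniform on $[0,t_0]$ and independent of the chain. By (13), $\phi(\hat Z_t)$ differs from

$$V=e^{\mathrm i\omega t}\psi(\hat Z_0)-e^{-\mathrm i\omega t}S\psi(\hat Z_0)$$

by an error whose second moment is at most $56\varepsilon T$.

Given $\hat Z_0$, $|V|$ is the distance from a fixed point to a uniform point on a circle of radius $|\psi(\hat Z_0)|$. An arc of a circle contained in a disc is no longer than the perimeter of that disc. So when the radius is at least $1/2$, we have $\mathbb P(|V|\le2a\mid\hat Z_0)\le4a$. Taking $a=1/(32\chi)$, we obtain

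$$\pi(|\phi|\le a)\le4a+128\varepsilon T+56\varepsilon T/a^2\le1/(4\chi).$$

*Flips dissipate $\psi$.* By Cauchy–Schwarz, $\pi(b\mathbf 1_{|\phi|\le a})\le\bar b/2$. Therefore

$$a^2\bar b/2\le\pi(b|\phi|^2)\le\|\nabla\psi\|^2=2\operatorname{Re}\pi(\bar\psi A\psi)\le2\varepsilon .$$

This proves (12). ∎

### C.5 Proof of Theorem 4(iii)

Assume $\gamma>0$ and put $T=1/\gamma+1/r$. The hypothesis reads $\|\nabla\phi\|^2\ge2r\|\phi\|^2$ for odd $\phi$. So every element of $\mathcal G$ is $\nabla\phi$ for an odd $\phi\in L^2(\pi)$. Also $2r\|u_o\|^2\le\|\nabla u\|^2$ for all $u$, since $\nabla u_e$ and $\nabla u_o$ are orthogonal.

Let $u\in L^2_0(\pi)$ be a real unit vector and $\varepsilon=\|Au\|$. Then $\|\nabla u\|^2\le2\varepsilon$ and $\|u_o\|^2\le\varepsilon/r$. Lemma 13 with $f=u_e$ gives $D\in\mathcal H$ and an odd $\phi$ such that

$$D+D^\dagger=f(z)+f(z')+\nabla\phi,\qquad\|D\|\le\gamma^{-1/2}.$$

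It follows that $\|\phi\|\le\sqrt{2/r}\,(1+\gamma^{-1/2})\le3T$. Integrate the identity against $u(z')$. The term $D^\dagger$ contributes zero, and we obtain

$$\mu(D\nabla u)=2\|u_e\|^2+\pi((\phi-f)Au).$$

Thus $1=\|u_e\|^2+\|u_o\|^2\le\sqrt{\varepsilon T}+3\varepsilon T$, which forces $\varepsilon T\ge1/6$. Hence $\|u\|\le6T\|Au\|$ on $L^2_0(\pi)$, for real and therefore for complex $u$.

Now let $\psi$ be a complex centred unit vector, and suppose that $\varepsilon'=\|(A+\mathrm i\omega)\psi\|\le r/4$. Then

$$\pi(\bar\psi S\psi)=1-2\|\psi_o\|^2\ge1-2\varepsilon'/r\ge1/2.$$

Since $SA$ is self-adjoint, taking the imaginary part of $\pi(\bar\psi\,S(A+\mathrm i\omega)\psi)$ gives $|\omega|\le2\varepsilon'$. So $1\le6T\|A\psi\|\le18T\varepsilon'$. In all cases $\varepsilon'\ge1/(18T)$, and Lemma 17 concludes the proof. ∎

### C.6 Proofs of Corollaries 5 and 6

We have $\sigma(f)=\sup\{\pi(fw):w\text{ even},\ \mathcal E(w)\le1\}$. If this is finite for all centred even $f$, the uniform boundedness principle gives $\gamma>0$. The remaining implications of Corollary 5 follow from Theorems 3 and 4.

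For Corollary 6, the spectral theorem gives

$$\mathcal C_M(w)+\|w\|^2=2\sup_u\{2\pi(uw)-\pi(u(I+M)u)\}.$$

So $P_1S\le P_2S$ implies $\mathcal E_1\ge\mathcal E_2$, and (ii) follows from Theorems 3 and 4.

Restricting the supremum to even $u$ shows that $\mathcal E\ge\mathcal C_K$ on even functions. If $b\ge r>0$, the kernel $PS$ stays put with probability at least $r$, so $I+PS\ge2r$. Then, for even $w$,

$$\mathcal E(w)\le\frac{\pi(w(I-K)w)}{2r}\le\frac{\mathcal C_K(w)}{r}.$$

Substituting both bounds in (2) proves (i). ∎

## D Proofs of Section 3

### D.1 Proof of Proposition 7

Let $M=PS$ and $\lambda=1-\alpha-\alpha\circ F$. Then $(I-M)w=\alpha(w-w\circ F)$, and a direct computation gives $M(I-M)=\lambda(I-M)$. Multiplication by the $F$-invariant function $\lambda$ commutes with $M$. Hence, for $\varepsilon>0$,

$$\pi\big(w\,((1+\varepsilon)I+M)^{-1}(I-M)w\big)=\int\frac{\alpha\,w\,(w-w\circ F)}{1+\varepsilon+\lambda}\,\mathrm d\pi=\frac12\int\frac{\alpha\,(w-w\circ F)^2}{1+\varepsilon+\lambda}\,\mathrm d\pi .$$

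The last step uses the $F$-invariance of $\alpha\pi$. Let $\varepsilon\downarrow0$ and apply monotone convergence. ∎

### D.2 Proof of Theorem 8

We add a phase variable, in the manner of Andrieu and Livingstone (2021). The chain moves from $(z,0)$ to $(z',1)$ with $z'\sim R(z,\cdot)$, and from $(z,1)$ to $(z',0)$ with $z'\sim P(z,\cdot)$. It is reversible up to the involution $(z,i)\mapsto(sz,1-i)$, and every rejection is a flip.

Its even functions are those equal to $w$ in phase $1$ and to $Sw$ in phase $0$, for an arbitrary $w\in L^2(\pi)$. Composing the chain with the involution gives $PS$ in phase $1$ and $RS$ in phase $0$. Since $R$ commutes with $S$, the effective form is

$$\tfrac12\{\mathcal C_{PS}(w)+\mathcal C_{RS}(w)\}.$$

Because $\Delta\circ F=-\Delta$, the weight in Proposition 7 equals $1/|e^\Delta-1|$. The operator $RS$ fixes $w_0$ and multiplies $w_j$ by $(-1)^j\beta_j$. The effective form is therefore $\mathcal D/2$.

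As $I+RS\ge1-\beta$, the hypothesis of Theorem 4(iii) holds with $r=(1-\beta)/2$. Parts (i) and (iii) of that theorem give the bounds on $t_{\rm rel}$.

For the CLT we check **H**. A bounded harmonic function, with components $u^0$ and $u^1$ in the two phases, is a.s. constant along stationary paths. Since $R$ is reversible, $u^0=Ru^1$ and $u^1=Ru^0$. So both components equal one function of $x$. This function is invariant for the fully refreshed sampler, hence constant.

Theorem 3 therefore applies. Each position is counted twice, so $W_{2n}$ and $W_{2n+1}$ equal $2\sum_{k=1}^nf(X_k)$ up to tight errors. The variance per iteration is

$$\tfrac12\sup_w\{2\pi(fw)-\mathcal D(w)/2\}=\sup_w\{2\pi(fw)-\mathcal D(w)\}.\qquad∎$$

### D.3 Proof of Proposition 9

Let $\mathcal D(w)<\infty$. With $\beta=1-1/k$, formula (4) gives

$$\mathcal D(w)\ge\mathcal C_{PS}(w)+k\|w_o\|^2,\qquad\|w-u\|^2\le2k\mathcal D(w),$$

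where $u(x)$ is the average of $w$ over $p$. Put $z_j=\Phi^jz$ and

$$r_j=|1/\pi(z_{j+1})-1/\pi(z_j)|,\qquad \rho(z)=\min\{\pi(z_0),\pi(z_k)\}.$$

By unimodality, $\pi(z_j)\ge\rho$ for $0\le j\le k$, and $\sum_{j<k}r_j\le2/\rho$. Write

$$w(z_{j+1})-w(z_j)=\{w(Fz_j)-w(z_j)\}+2w_o(z_{j+1}).$$

Summing over $j$ and applying Cauchy–Schwarz,

$$\rho\,\{w(z_k)-w(z_0)\}^2\le4\sum_{j<k}\frac{\{w(Fz_j)-w(z_j)\}^2}{r_j}+8k\sum_{j<k}\pi(z_{j+1})\,w_o(z_{j+1})^2 .$$

Since $\Phi$ preserves Lebesgue measure, the integral of the right side is $8k\,\mathcal C_{PS}(w)+8k^2\|w_o\|^2\le8k\mathcal D(w)$. The triangle inequality then gives

$$g_k\operatorname{Var}_\pi(u)\le\frac12\int\rho\,(u\circ\Phi^k-u)^2\,\mathrm dz\le16k\mathcal D(w).$$

As $g_k\le2$, we obtain $\operatorname{Var}_\pi(w)\le20k\mathcal D(w)/g_k$. Theorem 8 concludes the proof. ∎

### D.4 Proof of Proposition 11

Realize $\mathsf E$ as $H(Z)+\tau$, where $Z\sim\pi$ has position $X$ and $\tau$ is an independent standard exponential variable. The function $w(z)=\mathbb E\,g(H(z)+\tau)$ is even.

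Since $\mathrm J_\Phi=1$, we have $H\circ F=H+\Delta$. If $\Delta(z)>0$, the lack of memory of $\tau$ gives

$$\operatorname{Cov}\big(g(H(z)+\tau),\mathbf 1_{\tau>\Delta}\big)=e^{-\Delta}\{w(Fz)-w(z)\}.$$

By Cauchy–Schwarz,

$$\frac{\{w(Fz)-w(z)\}^2}{e^\Delta-1}\le\operatorname{Var}(g(\mathsf E)\mid Z=z).$$

The regions $\{\Delta>0\}$ and $\{\Delta<0\}$ contribute equally to the first term of (4), and $\{\Delta=0\}$ contributes nothing. That term is thus at most $\mathbb E\operatorname{Var}(g(\mathsf E)\mid Z)$. Because $w$ is even, the second term is at most $\mathbb E\operatorname{Var}(w(Z)\mid X)$. Adding the two,

$$\mathcal D(w)\le\mathbb E\operatorname{Var}(g(\mathsf E)\mid X).$$

Finally, $\operatorname{Var}_\pi(w)\ge\operatorname{Var}\mathbb E[g(\mathsf E)\mid X]$, and Theorem 8 gives the result. The last assertion is the case $g(x)=x$. ∎
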